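\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\possible}{\Diamond}
\newcommand{\Fn}{\mathcal{F}_{\mathrm{n}}}
\newcommand{\Fs}{\mathcal{F}_{*}}
\newcommand{\Bs}{\mathcal{B}_{*}}

\title{Defended Random Search Does Not Deceive Us,\\ and a Short Way to See It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A researcher who controls a hyperparameter search can often control which algorithm
appears to win. Cooper, Lu, Forde, and De Sa proposed a defense: cut a random search
into $R$ blocks of $K$ trials, and accept only what every block supports. Their main
theorem says that, if the permitted search distributions are within
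R\'enyi-$\infty$ divergence $\gamma$ of one another and
$R\ge\sqrt{te^{\gamma K}/K}$, then a claim and its negation cannot each be forced in
expected time $t$. We give a short, direct proof in the same model and with the same
constant. With $x=Re^{-\gamma K}$, an adversary can afford at most $x$ searches on
average, and one of the two conclusions survives each search with probability at most
$e^{-x/2}$. That conclusion is therefore reached with probability at most
$xe^{-x/2}\le 2/e<1$. The argument also avoids a reversed inequality in the original
proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Comparing two learning algorithms involves two layers of choices. Each algorithm has
\emph{hyperparameters} (HPs), such as its learning rate. The \emph{hyperparameter
optimization} (HPO) procedure that tunes them has settings of its own, such as the
distribution sampled by random search~\cite{bergstra}. The second layer can decide the
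outcome: the ranking of adaptive and non-adaptive optimizers, for instance, changes
with the space that is searched~\cite{wilson,choi}.

How can a reader guard against this? Cooper et al.~\cite{cooper} make the question
precise by imagining a demon who runs searches on a limited budget and reports only
those it likes. They call a procedure for drawing conclusions from the reports an
\emph{epistemic HPO} (EHPO), and their main theorem says that requiring unanimity
among sufficiently many blocks of trials keeps the demon from choosing our conclusion.
Their proof compares the fastest strategy for a claim with the fastest strategy for its
negation, and derives a contradiction through a chain of estimates. Cooper's
dissertation takes the same approach~\cite[Appendix B.5.2]{thesis}. We know of no other
proof.

\textbf{We show that there is no need to compare strategies: a single search
distribution already identifies a conclusion that the demon cannot force.} A union
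bound does the rest. Specifically, we:
\begin{itemize}[topsep=2pt,leftmargin=.5cm]
  \item Explain the idea and its relation to earlier work (Section~\ref{sec:prelim}).
  \item State the model, including the conventions implicit in the original proof
        (Section~\ref{sec:model}).
  \item Prove the theorem with no auxiliary lemmas (Section~\ref{sec:proof}).
\end{itemize}

\section{Preliminaries: Proof Intuition and Prior Work}\label{sec:prelim}

Under a unanimity rule, any block can veto a conclusion. No block supports both $p$ and
$\lnot p$, so under any fixed search distribution one of the two is vetoed at least half
of the time. The demon can make that veto rarer by changing the distribution, but only
by a bounded factor. Escaping it in all $R$ blocks is then exponentially unlikely.

\textbf{The original proof.} Write $a=e^{-\gamma K}$. Cooper et al.\ define $Q$ and
$Q_\lnot$ as the suprema, over permitted distributions, of the probabilities that a
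block supports $p$ and $\lnot p$. They derive the coupled constraints
$1-Q\ge aQ_\lnot$ and $1-Q_\lnot\ge aQ$, which bound $Q+Q_\lnot$ from above. They then
reduce to strategies that retain one log, and use the running times of the two fastest
strategies to bound $Q+Q_\lnot$ from below. A change of variables and the minimum of
$y^y$ give a contradiction. One inequality in this last stage is reversed, though it
can be repaired (Appendix~\ref{app:original}). Even the repaired proof uses the two
suprema, the coupled constraints, and the two fastest strategies. Ours uses none of them.

\textbf{What we borrow.} The model, the defense, and the theorem are from~\cite{cooper},
as are the observations that changing the distribution costs a factor $e^{\gamma K}$ per
block and that unanimity raises a probability to the power $R$. Comparing disjoint
events under one reference distribution is the idea behind packing arguments in
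differential privacy~\cite{hardt}. Getting geometric decay from a common lower bound on
distributions is Doeblin's minorization idea (see~\cite{roberts}), and our count of runs
follows the usual proof of Wald's identity~\cite{wald}. We contribute only the way these
ideas are combined, and we invoke no result from these sources.

\section{The Model: Random Search, Belief, and the Demon}\label{sec:model}

We first recall the part of the framework of~\cite{cooper} that the theorem concerns.

\subsection{Drawing conclusions from random search}

Let $\mathcal{D}$ be a nonempty set of \emph{allowable} distributions on the HP space
$\Lambda$. A \emph{run} with configuration $(\mu,M)$, where $\mu\in\mathcal{D}$, performs
$M$ independent \emph{trials} and records them in a \emph{log}. Each trial draws
$\lambda\sim\mu$ and trains with those HPs. The R\'enyi-$\infty$ bound
$D_\infty(\nu\|\mu)\le\gamma$ means that
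\begin{equation}\label{eq:div}
  \mu(A)\ge e^{-\gamma}\nu(A)\qquad\text{for all measurable }A\subseteq\Lambda .
\end{equation}
A \emph{belief function} maps a set of logs to a set of formulas, its conclusions. We
are given a \emph{naive} belief function $\Fn$ that is \emph{consistent}: its output
never contains both $p$ and $\lnot p$.

\begin{definition}\label{def:defense}
Let $K,R$ be positive integers. Call a run, or its log, \textbf{full} if it has $KR$
trials, and divide a full log $\ell$ into consecutive \textbf{blocks}
$\ell_1,\dots,\ell_R$ of $K$ trials each. The \textbf{$(K,R)$-defended} EHPO uses the
belief function
\[
  \Fs(\{\ell\})=\bigcap_{i=1}^{R}\Fn(\{\ell_i\}),
\]
with $\Fs(\mathcal{L})=\emptyset$ whenever $\mathcal{L}$ is not a single full log.
\end{definition}

\subsection{Expressing deception}

\textbf{Informally}, we are deceived if the demon can pick which of two opposite claims
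we end up believing. \textbf{Formally}, the demon follows a randomized \emph{strategy}
$\sigma$. At each step it inspects its logs and either starts a run, with a configuration
and seed of its choice, or erases some logs, or stops and returns those that remain. Let
$\mathcal{L}_\sigma$ be the returned set and $\tau_\sigma$ the total duration of all its
runs, erased or not.

\begin{definition}\label{def:deception}
For $t>0$, write $\possible_t\Bs p$ if some strategy $\sigma$ has
$\mathbb{E}[\tau_\sigma]\le t$ and $\mathbb{P}\big(p\in\Fs(\mathcal{L}_\sigma)\big)=1$.
The EHPO is \textbf{$t$-non-deceptive} if
$\lnot(\possible_t\Bs p\land\possible_t\Bs\lnot p)$ holds for every formula $p$.
\end{definition}

\textbf{Conventions.} We read these definitions as the proof in~\cite{cooper} does.
\begin{enumerate}[label=(C\arabic*),topsep=2pt]
  \item \emph{Blocks are judged by their trials.} Given the $K$ sampled HPs, the law of
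        a block's conclusions does not depend on which distribution supplied them.
  \item \emph{Runs use fresh randomness, and time is measured in trials.} Given the past
        and the chosen configuration $(\mu,M)$, a run consists of $M$ independent trials
        from $\mu$ and has expected duration $M$.
  \item \emph{The demon starts with no logs.}
\end{enumerate}
The original proof uses (C1) when it treats a block's conclusion as one event under
different product measures. It uses (C2) and (C3) when it takes $KR\,Q^{-R}$ to be the
expected time needed to obtain a convincing log. If any of the three is simply dropped,
the theorem is false (Appendix~\ref{app:model}).

\section{Proving That Random Search Is Defended}\label{sec:proof}

\begin{theorem}[{\cite[Theorem 1]{cooper}}]\label{thm:main}
If $D_\infty(\mu\|\nu)\le\gamma$ for all $\mu,\nu\in\mathcal{D}$, and
$R\ge\sqrt{te^{\gamma K}/K}$, then the $(K,R)$-defended EHPO is $t$-non-deceptive.
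\end{theorem}

\begin{proof}
Put $x=Re^{-\gamma K}$, so that the hypothesis on $R$ reads $t\le KRx$. Fix a formula
$p$ and any $\nu\in\mathcal{D}$. Say that a block \emph{vetoes} a formula if $\Fn$ does
not conclude it from that block.

\textbf{One conclusion rarely survives a run.} By consistency, every block vetoes $p$ or
$\lnot p$. So some $q\in\{p,\lnot p\}$ is vetoed with probability at least $1/2$ by a
block drawn from $\nu$. Let $f(\lambda_1,\dots,\lambda_K)$ be the probability that a
block with these HPs vetoes $q$. For every $\mu\in\mathcal{D}$, applying \eqref{eq:div}
in each coordinate gives
\[
  \int f\,d\mu^{\otimes K}\;\ge\;e^{-\gamma K}\int f\,d\nu^{\otimes K}\;\ge\;\frac{x}{2R}.
\]
Hence a full run, whatever its distribution, has no veto of $q$ with probability at most
$(1-\frac{x}{2R})^R\le e^{-x/2}$.

\textbf{The demon cannot afford enough runs.} Take any strategy with
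$\mathbb{E}[\tau_\sigma]\le t$, and let $s_n$ be the probability that it starts an $n$th
full run. By (C2), given that it does, this run has expected duration $KR$ and has no
veto of $q$ with probability at most $e^{-x/2}$. In particular, $KR\sum_n s_n\le t$. We
conclude $q$ only if some full run has no veto of $q$, so the union bound gives
\begin{equation}\label{eq:main}
  \mathbb{P}\big(q\in\Fs(\mathcal{L}_\sigma)\big)
  \;\le\;\sum_{n\ge1}s_n\,e^{-x/2}
  \;\le\;\frac{t}{KR}\,e^{-x/2}
  \;\le\;xe^{-x/2}
  \;\le\;\frac{2}{e}\;<\;1,
\end{equation}
where we used $e^y\ge ey$ at $y=x/2$. Thus $\possible_t\Bs q$ is false.
\end{proof}

\section{Conclusion and Practical Takeaways}\label{sec:conclusion}

Theorem~\ref{thm:main} comes down to multiplying the number of attempts the demon can
afford by the chance that one attempt succeeds. Three further points can be read off the
proof.
\begin{itemize}[topsep=2pt,leftmargin=.5cm]
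  \item \textbf{The guarantee covers demons that sometimes fail.}
        Definition~\ref{def:deception} only asks that one of the two conclusions cannot
        be reached with certainty. By \eqref{eq:main}, it cannot be reached with
        probability above $2/e<0.74$.
  \item \textbf{Logarithmically many blocks suffice.} The first two inequalities in
        \eqref{eq:main} hold for every $R$. For $0<\varepsilon<1$, they bound the
        probability by $\varepsilon$ once $R\ge 2e^{\gamma K}\ln\frac{t}{K\varepsilon}$.
        A logarithmic rate is also implicit in an intermediate step of~\cite{cooper}
        (Appendix~\ref{app:original}).
  \item \textbf{One shared default distribution is enough.} We used \eqref{eq:div} for
        just one $\nu$. So the guarantee persists if each trial samples an agreed
        default $\nu$ with probability $e^{-\gamma}$, and otherwise samples an arbitrary
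        distribution chosen by the researcher. The pairwise divergences may then be
        infinite.
\end{itemize}

\begin{thebibliography}{9}

\bibitem{bergstra}
J.~Bergstra and Y.~Bengio.
Random search for hyper-parameter optimization.
\emph{Journal of Machine Learning Research}, 13:281--305, 2012.

\bibitem{choi}
D.~Choi, C.~J. Shallue, Z.~Nado, J.~Lee, C.~J. Maddison, and G.~E. Dahl.
On empirical comparisons of optimizers for deep learning.
arXiv:1910.05446, 2019.

\bibitem{thesis}
A.~F. Cooper.
\emph{Between Randomness and Arbitrariness: Some Lessons for Reliable Machine Learning
at Scale}.
PhD thesis, Cornell University, 2024. arXiv:2406.09548.

\bibitem{cooper}
A.~F. Cooper, Y.~Lu, J.~Z. Forde, and C.~De~Sa.
Hyperparameter optimization is deceiving us, and how to stop it.
In \emph{NeurIPS}, 2021. arXiv:2102.03034.

\bibitem{hardt}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
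In \emph{STOC}, 2010. arXiv:0907.3754.

\bibitem{roberts}
G.~O. Roberts and J.~S. Rosenthal.
General state space Markov chains and MCMC algorithms.
\emph{Probability Surveys}, 1:20--71, 2004.

\bibitem{wald}
A.~Wald.
On cumulative sums of random variables.
\emph{Annals of Mathematical Statistics}, 15:283--296, 1944.

\bibitem{wilson}
A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro, and B.~Recht.
The marginal value of adaptive gradient methods in machine learning.
In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix

\section{Section~\ref{sec:model} Appendix: Why the Conventions Are Needed}
\label{app:model}

The proof of Theorem~\ref{thm:main} does not depend on either appendix. Here we show
that the theorem fails when any one convention is removed.

\textbf{Without (C1).} Take two allowable distributions, and a naive reasoner that
concludes $p$ or $\lnot p$ according to which of them is named in the log. One full run
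forces either conclusion. This contradicts the theorem when $t=KR$ and
$R\ge e^{\gamma K}$.

\textbf{Without (C2).} Cooper et al.\ generate randomness from a seed, using a generator
that the demon is not supposed to be able to exploit. Repeating a seed with the same
configuration is harmless. It reproduces an earlier log, so our proof can leave such
repeats out of the count. Reusing a seed under a \emph{different} distribution must be
excluded, as the next example shows.

Let $K=1$ and $\Lambda=(0,1)$. Allow every density with values in $[1/2,2]$, so that
$\gamma=\ln4$. The seed supplies independent uniform variables $u_i$, and trial $i$ uses
$\lambda_i=F^{-1}(u_i)$, where $F$ is the distribution function of $\mu$. The naive
reasoner concludes $p$ if $\lambda_i$ is rational and $\lnot p$ otherwise.

One full run with the uniform distribution almost surely forces $\lnot p$ and reveals
distinct values $u_1,\dots,u_R$. To force $p$ instead, the demon makes this run and then
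picks rationals $v_i$ so close to $u_i$ that the piecewise linear $F$ through $(0,0)$,
the points $(v_i,u_i)$, and $(1,1)$ has all slopes in $[1/2,2]$. It reruns the same seed
with this $F$, obtaining $\lambda_i=v_i$, and erases the first log. Each conclusion thus
costs at most $2R$. For $R=8$ and $t=16$ this is deception, although
$R=\sqrt{te^{\gamma K}/K}$.

\textbf{Without (C3).} A demon that starts with one convincing log for $p$ and another
for $\lnot p$ forces either conclusion at no cost, by erasing the other log.

\section{Section~\ref{sec:proof} Appendix: Notes on the Original Proof}
\label{app:original}

Let $a=e^{-\gamma K}$. Assuming deception, the proof in~\cite{cooper} arrives at
\begin{equation}\label{eq:theirs}
  (KR/t)^{1/R}\le\frac{1}{1+a},
\end{equation}
and continues by asserting $1/(1+a)\le e^{-a}$. This is false for every $a>0$, since
$1+a<e^a$. At $\gamma=0$, for example, it says $1/2\le1/e$. The slip is local: from
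\eqref{eq:theirs}, Bernoulli's inequality gives the desired contradiction,
\[
  t\;\ge\;KR(1+a)^R\;>\;KR^2a\;\ge\;t .
\]
The first inequality here also shows that $R$ need only grow logarithmically in $t$.

The two-sided analysis leading to \eqref{eq:theirs} yields a per-block factor $1/(1+a)$,
which is at least as sharp as our $1-a/2$. Section~\ref{sec:proof} shows that the
theorem, with its exact constant, does not need this extra precision.

\end{document}
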